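# The Exact Value of Optimization Trajectories for Local Search Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Multimodal objectives are often minimized by starting many local searches and abandoning the unpromising ones. This decision can use how good each run looks so far, or an extrapolation of its trajectory. We determine how much extrapolation is worth. For Gaussian trajectories with arbitrary covariance, one convex program gives the leading-order optimal performance over all adaptive policies. Restricting it to nonnegative regression coefficients gives the optimum over all policies that never penalize a good observation, such as successive halving on current best values. Successive halving with suitable scores attains both optima. We then prove that this theory governs gradient descent on Gaussian process sample paths and on separable multimodal functions, for budgets subexponential in the dimension. There we solve both programs and identify exactly the budgets at which extrapolation saves a polynomial factor.

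## 1 Introduction

Trust region methods for Bayesian optimization (BO), evolutionary algorithms and hyperparameter tuners all divide a budget among competing runs. The usual rules favor runs whose observed values are good. Namura and Takemori (2026) instead predict the final value of each run by regression on its history, and they apply successive halving (SH) to the predictions. Their experiments are encouraging. Their analysis, however, compares local with global Gaussian process (GP) models, and it leaves the premise of the method open. Does prediction beat *every* rule based on current values? If so, by how much, and could another adaptive policy do better still?

We answer these questions. Suppose that a run takes $T$ steps and the total budget is $N$ steps. Write $Y_1,Y_2,\dots$ for the centered observations of a run and $Z$ for its standardized final quality, and regard them as vectors with the covariance inner product. For Gaussian trajectories, the best attainable final quality is, up to lower-order terms,

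$$
\max\Big\{\langle h,Z\rangle:\ \operatorname{dist}(h,K_{t-1})^2\le 2\log(N/t)\ \text{ for all }t\le T\Big\}.
$$

For unrestricted policies, $K_t$ is the linear span of $Y_1,\dots,Y_t$. For policies that never penalize a good observation, $K_t$ is the convex cone they generate. The value of extrapolation is therefore the value of negative regression coefficients.

Our contributions are the following.

- We prove this formula for both classes of policies, uniformly over all covariances, and give an SH algorithm that attains it (Sections 4 and 5.1).
- We prove that, for Gaussian runs, SH on predicted final values stochastically dominates every adaptive policy when given $1+\lceil\log_2T\rceil$ times the budget (Section 5.1).
- We derive the Gaussian model for gradient descent on high-dimensional multimodal landscapes. This requires a local limit theorem that reaches far into the tails (Section 5.2 and Appendix A.3).
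- On these landscapes we compute both optima. Under constant noise, new information arrives near steps $T^{2/3},T^{4/5},T^{6/7},\dots$. Below an explicit budget threshold, every current-value rule needs polynomially more steps than extrapolation (Section 5.3).

## 2 Related Works

### 2.1 Allocation among Runs

SH (Karnin et al. 2013; Jamieson and Talwalkar 2016), Hyperband (Li et al. 2018) and MetaMax (György and Kocsis 2011) compare observed values. Swersky et al. (2014) and Domhan et al. (2015) extrapolate learning curves, the former with a Gaussian model. Cella et al. (2021) and Takemori et al. (2024) analyze a fixed set of arms with power-law losses. We know of no earlier result that determines the optimum over all current-value rules.

For a known law of runs, optimal policies for reaching a target can be described by indices or stopping rules (Dumitriu et al. 2003; Streeter 2019). These descriptions do not give the optimal value explicitly. Staged selection by regression goes back to Cochran (1951). Our upper bound refines the exponential-moment argument for selection bias (see Russo and Zou 2016). The concave majorant in Proposition 5.2 is analogous to that of the generalized random energy model (Bovier and Kurkova 2004).

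### 2.2 Local Search in High Dimension

Benning and Döring (2026) prove that the rescaled loss curves of gradient methods on isotropic Gaussian landscapes become deterministic as the dimension grows. At that precision all restarts are equivalent. Allocation depends on the fluctuations around the limit, and on their rare events.

We control these fluctuations with the hypotheses of the second-order Poincaré inequality (Chatterjee 2009; Nourdin et al. 2009) and a Malliavin density argument in the spirit of Nourdin and Viens (2009). A central limit theorem would not suffice, because a policy could exploit fine details of its observations.

## 3 Preliminaries

### 3.1 Runs and Policies

A *run* is a random vector $(Y_1,\dots,Y_T,Z)$ with $T\ge2$. Its $t$-th step costs one unit and reveals the *reading* $Y_t$. It is *finished* after $T$ steps, and $Z$ is its final quality. We subtract means, choose signs so that larger is better, and scale $Z$ to unit variance.

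A *policy* has $N$ independent runs and a budget of $N$ steps. At each time it advances a new or paused run, using all previous readings and an independent seed. It may know the law of a run. Its *gain* is the largest $Z$ among finished runs, or $-\infty$ if there is none.

For Gaussian $Z$, finishing $N/T$ runs without elimination gains about $\sqrt{2\log(N/T)}$. Finishing all $N$ runs would gain about $\sqrt{2\log N}$.

A policy is *monotone* if raising the readings of one run, with the other runs and the seed fixed, never reduces the number of steps that run receives. Fixed-threshold rules are monotone. So are SH and Hyperband when they rank by latest, best or average reading, since raising a survivor's readings leaves the survivor sets unchanged up to that stage. Extrapolation is usually not monotone, because a better early reading suggests slower progress. We label the two classes $\mathrm{all}$ and $\mathrm{mon}$.

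### 3.2 Nearly Gaussian Runs

**Assumption 3.1.** There are $\kappa\ge0$, an integer $S$ with $\max(2,e^{-\kappa}T)\le S\le T$, and a centered Gaussian law $\mathsf Q$ for $(Y_1,\dots,Y_{S-1},Z)$ with $\operatorname{Var}Z=1$, such that the true law $\mathsf P$ satisfies

$$
\mathsf P(A)\le e^\kappa\mathsf Q(A)+N^{-4},\qquad \mathsf Q(A)\le e^\kappa\mathsf P(A)+N^{-4}
$$

for every Borel set $A$.

Gaussian runs satisfy this with $\kappa=0$ and $S=T$. By integration over level sets, the inequalities extend to expectations of $[0,1]$-valued functions.

## 4 Proposed Method

### 4.1 The Allocation Program

Let $\mathcal H$ be the span of $Y_1,\dots,Y_{S-1},Z$ in $L^2(\mathsf Q)$. Define

$$
K_t^{\rm all}=\operatorname{span}(Y_1,\dots,Y_t),\qquad K_t^{\rm mon}=\Big\{\sum_{s\le t}c_sY_s:\ c_s\ge0\Big\},
$$

both equal to $\{0\}$ at $t=0$. For $\star\in\{\mathrm{all},\mathrm{mon}\}$, let $\Pi_t^\star$ be the metric projection onto $K_t^\star$, and set

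$$
V_\star=\max\big\{\langle h,Z\rangle:\ h\in\mathcal H,\ \ \|h-\Pi^\star_{t-1}h\|^2\le2\log(N/t)\ \text{ for }1\le t\le S\big\}.\tag{1}
$$

The constraint reflects that at most $N/t$ runs take step $t$. Any feature that a policy cannot yet select for must be found among those runs.

### 4.2 Successive Halving with Projected Scores

Choose $k$ with $2^k<S\le2^{k+1}$. Put $t_r=2^r$ for $0\le r\le k$, $t_{k+1}=T$, and

$$
L=k+2,\qquad b=\sqrt{8\log N\log\log N},\qquad \delta=\frac{5b+3\kappa}{\log(N/T)}.
$$

**Algorithm 1** (for the class $\star$).

1. Let $h$ solve (1), and put $g=(1-\delta)h$.
2. Start $m=\lceil\exp(\|g\|^2/2+2b+\kappa)\rceil$ runs.
3. For $r=0,\dots,k$, advance the survivors to step $t_r$. Keep the $n_r=\lfloor N/(Lt_{r+1})\rfloor$ with the largest score $W_r=\Pi^\star_{t_r}g$, or all of them if there are fewer. Break ties by label.
4. Finish the survivors.

Each score is a linear form in readings already observed. For $\star=\mathrm{mon}$ its coefficients are nonnegative, so the algorithm is monotone.

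## 5 Theoretical Analysis

The proofs are in Appendix A.

### 5.1 Optimal Allocation

**Theorem 5.1.** For every $a>0$ there are $c,C>0$ with the following property. Suppose that $N\ge\max(C,T^{1+a})$ and that Assumption 3.1 holds with $\kappa\le c\log N$. Put

$$
\mathcal E=C\Big(\sqrt{\log\log N}+\kappa/\sqrt{\log N}\Big).
$$

Then, for each $\star\in\{\mathrm{all},\mathrm{mon}\}$:

1. Every policy in the class gains at most $V_\star+\mathcal E$ with probability at least $1-2/\log N$. For Gaussian runs, its expected gain is at most $V_\star$.
2. Algorithm 1 uses at most $N$ steps and gains at least $V_\star-\mathcal E$ with probability at least $1-2/\log N$.

Taking $h$ proportional to $Z$ shows that $V_\star\ge\sqrt{2\log(N/T)}$. Thus $\mathcal E=o(V_\star)$ whenever $\kappa=o(\log N)$.

The unrestricted program has a closed form. Let $R_t^2=\|\Pi_t^{\rm all}Z\|^2$ be the fraction of the final variance explained by $t$ readings.

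**Proposition 5.2.** Let $N>T$, and let $\ell$ be the least concave majorant on $[0,1]$ of the points $(R_{t-1}^2,\log t)$, $1\le t\le S$, and $(1,\log N)$. Then

$$
V_{\rm all}=\int_0^1\sqrt{2\ell'(x)}\,dx.
$$

If $\Pi_t^{\rm all}Z\in K_t^{\rm mon}$ for every $t<S$, then $V_{\rm mon}=V_{\rm all}$.

For Gaussian runs, one can also avoid solving (1).

**Theorem 5.3.** Suppose the runs are Gaussian, and take $S=T$. Start $N$ runs. After step $t_r$, $0\le r\le k$, keep the $\lfloor N/t_r\rfloor$ runs with the largest $\mathbb E[Z\mid Y_1,\dots,Y_{t_r}]$, and finish the last survivors. This uses at most $N(1+\lceil\log_2T\rceil)$ steps, and its gain stochastically dominates that of every policy with budget $N$.

With an isotropic Gaussian prior on basis coefficients and white Gaussian noise, this conditional expectation is a ridge prediction. Theorem 5.3 thus shows that the design of Namura and Takemori is nearly optimal when the prior is correct, raw readings are used, and enough runs are started.

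### 5.2 Assumptions on the Landscape

We now let an optimizer generate the trajectories. Fix a nondegenerate compact interval $I$, a descent time $\tau>0$ and a noise exponent $\beta\ge0$. Runs start independently and uniformly in $I^D$. Each performs $T$ unconstrained gradient steps with $\eta=\tau/T$, in one of two settings.

- **(GP)** The function $f$ is a centered GP on $\mathbb R^D$ with covariance $e^{-|x-x'|^2/2}$, and $x_{t+1}=x_t-\eta D^{-1/2}\nabla f(x_t)$. All runs share one sample path.
- **(Sep)** The function is $f(x)=D^{-1/2}\sum_{i=1}^D\phi(x^i)$, and $x^i_{t+1}=x^i_t-\eta\phi'(x^i_t)$. Here $\phi$ is real analytic on $\mathbb R$, tends to $+\infty$ at both ends, and has at least two local minima. The Rastrigin function is an example.

The policy sees only noisy objective values. With independent standard normal variables $\zeta_t$, put

$$
F_t=\mathbb Ef(x_t)-f(x_t),\qquad Y_t=F_t+T^{-\beta}\zeta_t,\qquad Z=F_T/\sqrt{\operatorname{Var}F_T}.
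$$

Let $\Delta$ be the forward difference and $A_j=\eta^{-j}(\Delta^jF)_0$. Thus $A_0,A_1,A_2$ are the fluctuations of the initial value, slope and curvature.

**Proposition 5.4.** The following holds as $D,T\to\infty$, for every $\tau>0$ in (Sep) and every $\tau>0$ outside a fixed discrete set in (GP).

1. $\operatorname{Var}F_T$ has a positive limit. For each $J$, the covariance of $(A_0,\dots,A_J,Z)$ converges, and that of $(A_0,\dots,A_J)$ has a nonsingular limit.
2. The limit $\rho$ of $\operatorname{corr}(A_0,Z)$ satisfies $|\rho|<1$.
3. Let $v_j$ be the limiting fraction of $\operatorname{Var}Z$ explained by linear regression on $A_0,\dots,A_j$. Then $v_j\uparrow1$.

We fix such a $\tau$ from now on.

### 5.3 Main Results in High Dimension

Put $v_{-1}=0$, $\rho_+=\max(\rho,0)$ and

$$
s_j=\frac{2\max(j-\beta,0)}{2j+1}.
$$

For $\gamma>1$, let $\ell_\gamma$ be the least concave majorant of the points $(v_{j-1},s_j)$, $j\ge0$, and $(1,\gamma)$. Define

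$$
\Psi_{\rm all}(\gamma)=\int_0^1\sqrt{\ell_\gamma'(x)}\,dx,\qquad
\Psi_{\rm mon}(\gamma)=\begin{cases}\rho_++\sqrt{(1-\rho_+^2)(\gamma-1)},&\gamma\rho_+^2<1,\\ \sqrt\gamma,&\gamma\rho_+^2\ge1.\end{cases}
$$

**Theorem 5.5.** In either setting, let $T\to\infty$, $N=T^{\gamma+o(1)}$ with $\gamma>1$, and $\log N=o(D)$. Fix $\star\in\{\mathrm{all},\mathrm{mon}\}$ and $\varepsilon>0$. Every sequence of policies in the class gains at most

$$
(\Psi_\star(\gamma)+\varepsilon)\sqrt{2\log T}
$$

with probability tending to one. Algorithm 1, with a suitable $\mathsf Q$, gains at least $(\Psi_\star(\gamma)-\varepsilon)\sqrt{2\log T}$ with probability tending to one.

The coefficient $A_j$ becomes visible near step $T^{s_j}$. A monotone policy sees the same readings, but it can select only on $A_0$ until step $T^{1-o(1)}$.

**Corollary 5.6.**

1. If $\gamma\rho_+^2\ge1$, then $\Psi_{\rm all}(\gamma)=\Psi_{\rm mon}(\gamma)=\sqrt\gamma$.
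2. If $\gamma\rho_+^2<1$, there is $\gamma'>\gamma$ with $\Psi_{\rm mon}(\gamma')<\Psi_{\rm all}(\gamma)$. Hence extrapolation with budget $T^\gamma$ beats every monotone policy with budget $T^{\gamma'}$.
3. If also $v_{\lfloor\beta\rfloor}\ge1/\gamma$, then $\Psi_{\rm all}(\gamma)=\sqrt\gamma$. Monotone policies reach this value exactly at the budget exponent
$$
1+\frac{(\sqrt\gamma-\rho_+)^2}{1-\rho_+^2}.
$$

By Proposition 5.4, the range in part 2 is never empty, and the condition in part 3 holds for all large $\beta$. With precise readings, extrapolation therefore matches, to leading order, finishing all $N$ runs. As $\gamma\downarrow1$, the corresponding monotone exponent tends to $2/(1+\rho_+)$.

## 6 Examples

**Power-law trajectories.** Let $Y_t=Z+B((T/t)^\alpha-1)+\zeta_t$, with $0<\alpha<1/2$ and independent standard normal $Z,B,\zeta_t$. This is a two-term instance of the loss model of Takemori et al. (2024). Take $N=T^\gamma$ with $\gamma>1$.

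Least squares gives $R_t^2=1-O(1/t)$, so $V_{\rm all}\sim\sqrt{2\log N}$. On the other hand, every $w\in K_t^{\rm mon}$ satisfies

$$
\big((T/t)^\alpha-1\big)\langle w,Z\rangle\le\langle w,B\rangle\le\|w\|.
$$

The constraint at $t\approx T/\log T$ then gives $V_{\rm mon}\sim\sqrt{2\log(N/T)}$. Extrapolation saves a factor $T^{1-o(1)}$, and no saving can exceed $T$.

**Markov trajectories.** Suppose the readings form a Gaussian Markov chain with nonnegative correlations, and $Z$ is a positive multiple of $Y_T$. Then Proposition 5.2 gives $V_{\rm mon}=V_{\rm all}$.

**Rastrigin.** Take $I=[-3,4]$, as in the experiments of Namura and Takemori, and large $\tau$. Approximating each coordinate's endpoint by the nearest integer gives $\rho\approx0.5$. With precise readings, this rough estimate corresponds to a budget of about $T^{4/3}$ for monotone policies, against nearly $T$ for extrapolation.

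## 7 Conclusions

For nearly Gaussian runs, one convex program determines the optimal allocation, and SH attains its value. The advantage of trajectories over current values is the difference between a linear span and a convex cone. For gradient descent on the landscapes above, this advantage is polynomial exactly when $\gamma\rho_+^2<1$.

## A Detailed Proofs

### A.1 Proof of Theorem 5.1

We drop the label $\star$ and use two standard facts. First, for $z=h-\Pi_th$,

$$
\langle z,w\rangle\le0\ \ (w\in K_t),\qquad \langle z,h\rangle=\|z\|^2=\|h\|^2-\|\Pi_th\|^2.\tag{2}
$$

Second, tilting $\mathsf Q$ by $e^{z-\|z\|^2/2}$ adds $\langle w,z\rangle$ to the mean of each $w\in\mathcal H$ and preserves covariances. Note also that $V\le\sqrt{2\log N}$ and $\log(N/T)\ge\frac a{1+a}\log N$.

**Part 1.** Prescribe the readings $y$ of run $i$. Let $p_t^i(y)$ be the probability, over the other runs and the seed, that run $i$ takes step $t$. Put $p_t=N^{-1}\sum_ip_t^i$. This function depends only on $y_1,\dots,y_{t-1}$ and is nonincreasing in $t$. For a monotone policy it is nondecreasing in $y$. Since at most $N/t$ runs take step $t$,

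$$
\mathbb E_{\mathsf P}\,p_t\le1/t,\qquad\mathbb E_{\mathsf Q}\,p_t\le2e^\kappa/t.
$$

Let $z=h-\Pi_{t-1}h$ for any $h$. By (2), tilting by $z$ shifts the first $t-1$ readings by zero in the unrestricted case, and by nonpositive amounts in the monotone case. In both cases,

$$
\mathbb E_{\mathsf Q}[p_te^z]\le e^{\|z\|^2/2}\,\mathbb E_{\mathsf Q}\,p_t.\tag{3}
$$

Fix $u$ and put $q=\mathbb E_{\mathsf Q}[p_S\mathbf 1_{Z\ge u}]$. A union bound shows that the gain is at least $u$ with probability at most $Ne^\kappa q+N^{-3}$. Suppose this exceeds $2/\log N$, so that $q\ge e^{-\kappa}/(N\log N)$.

Define $h$ by $\langle h,w\rangle=q^{-1}\mathbb E_{\mathsf Q}[w\,p_S\mathbf 1_{Z\ge u}]$. Then $\langle h,Z\rangle\ge u$. For $z=h-\Pi_{t-1}h$, Jensen's inequality, $p_S\le p_t$ and (3) give

$$
e^{\|z\|^2}=e^{\langle h,z\rangle}\le q^{-1}\mathbb E_{\mathsf Q}[p_te^z]\le e^{\|z\|^2/2}\,\frac{2e^{2\kappa}N\log N}{t}.
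$$

Thus $\|z\|^2\le2(1+\delta')\log(N/t)$ for every $t\le S$, where

$$
\delta'=\frac{2\kappa+\log(2\log N)}{\log(N/T)}.
$$

So $h/\sqrt{1+\delta'}$ is feasible, and $u\le\sqrt{1+\delta'}\,V<V+\mathcal E$. This proves the probability bound.

For Gaussian runs, we may assume that some run finishes almost surely. Define $\langle h,w\rangle$ as the expectation of $w$ on the best finished run. That run takes every step, so Jensen's inequality and (3) give

$$
e^{\|z\|^2}\le N\,\mathbb E[p_te^z]\le(N/t)\,e^{\|z\|^2/2}.
$$

Hence $h$ is feasible, and the expected gain $\langle h,Z\rangle$ is at most $V$.

**Part 2.** For small $c$ and large $C$, we have $\delta<1$ and

$$
m\le2N^{1-\delta}e^{2b+\kappa}\le2Ne^{-3b}\le N/L.
$$

The cost is therefore at most $m+\sum_rn_rt_{r+1}\le N$.

Put $c_0=2\sqrt{\log\log N}$, so that $b\ge c_0\|g\|$. Call a run *good* if

$$
Z\ge\langle g,Z\rangle-c_0\quad\text{and}\quad W_r\ge\|W_r\|^2-b\ \text{ for all }r.
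$$

Under the tilt by $g$, the mean of $W_r$ is $\|W_r\|^2$, by (2). Each of these conditions, and the condition $g\le\|g\|^2+b$, then fails with probability at most $(\log N)^{-2}$. They all hold with probability at least $1/2$. Undoing the tilt and using Assumption 3.1,

$$
\mathsf P(\text{good})\ge\tfrac14\exp(-\|g\|^2/2-b-\kappa).
$$

So one of the $m$ runs is good, except with probability $\exp(-e^b/4)$.

Chernoff's bound gives $\mathsf Q(W_r\ge\|W_r\|^2-b)\le e^{b-\|W_r\|^2/2}$. By (2), the expected number of the $m$ runs above this threshold is at most

$$
4\exp\big(\tfrac12\|g-W_r\|^2+3b+2\kappa\big)\le4e^{3b+2\kappa}(N/t_r)^{1-\delta}\le4e^{-2b-\kappa}N/t_r.
$$

Since $t_{r+1}\le2e^\kappa t_r$, we have $n_r\ge N/(4Le^\kappa t_r)$. By Markov's inequality, at most $n_r$ runs are above the threshold for every $r$, except with probability $16L^2e^{-2b}$. On that event every good run finishes. The gain is then at least $(1-\delta)V-c_0\ge V-\mathcal E$. ∎

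### A.2 Proofs of Proposition 5.2 and Theorem 5.3

**Proof of Proposition 5.2.** Let $0=x_0<\dots<x_n=1$ be the vertices of $\ell$. For $i<n$, choose $u_i$ with $(x_i,\ell(x_i))=(R^2_{u_i-1},\log u_i)$. Put $P_i=\Pi^{\rm all}_{u_i-1}$ and $P_n=\mathrm{Id}$, and note that $P_0Z=0$. Let $d_i=x_i-x_{i-1}$, and let $c_i=\sqrt{2\ell'}$ on $(x_{i-1},x_i)$. The $c_i$ are positive and decreasing.

Take $h_*=\sum_ic_i(P_i-P_{i-1})Z$. Because the subspaces are nested,

$$
\|h_*-\Pi^{\rm all}_{t-1}h_*\|^2=2\big(\ell(1)-\ell(R_{t-1}^2)\big)\le2\log(N/t).
$$

So $h_*$ is feasible, with value $\sum_ic_id_i$.

For any feasible $h$, put $a_i=\|(P_i-P_{i-1})h\|^2$. The constraint at $u_i$ reads $\sum_{j>i}a_j\le\sum_{j>i}c_j^2d_j$. Since $1/c_i$ increases, summation by parts gives

$$
\langle h,Z\rangle\le\sum_i\sqrt{a_id_i}\le\frac12\sum_i\Big(\frac{a_i}{c_i}+c_id_i\Big)\le\sum_ic_id_i.\tag{4}
$$

Finally, $h_*=\sum_i(c_i-c_{i+1})P_iZ$ with $c_{n+1}=0$. Under the last hypothesis, $\Pi_t^{\rm all}h_*\in K_t^{\rm mon}$ for all $t$. Then $h_*$ is also feasible for the monotone program. ∎

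**Proof of Theorem 5.3.** The cost is at most $N+\sum_r(N/t_r)(t_{r+1}-t_r)\le N(k+2)$, and $k+1=\lceil\log_2T\rceil$.

Put $M_r=\mathbb E[Z\mid Y_1,\dots,Y_{t_r}]$ for $r\le k$, and $M_{k+1}=Z$. Gram–Schmidt splits a run into independent Gaussian blocks. Blocks $0,\dots,r$ determine the readings through $t_r$, and $M_{r+1}-M_r$ is a function of block $r+1$.

Consider a relaxed game in which block $0$ of every run is free. *Promoting* a run from level $r$ reveals its next block, and at most $\lfloor N/t_r\rfloor$ runs may be promoted from level $r$, in any adaptive order. Every policy with budget $N$ can be played in this game.

We show by downward induction on $r$ that, from any known set of level-$r$ runs, promoting the highest-valued runs at each level is stochastically optimal. The case $r=k+1$ is trivial.

Rank the runs by decreasing $M_r$. Let $n$ be the quota, capped by the number of runs. Simulate an arbitrary strategy as follows. When it promotes the run of rank $q$, promote instead the unused run of largest rank not exceeding $\min(q,n)$. Feed that run's later blocks to the strategy. These blocks have the correct law, and the substitute's final value is at least the simulated one.

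A substitute always exists. Otherwise, let $p\ge\min(q,n)$ be maximal such that ranks $1,\dots,p$ are all used. The quota excludes $p=n$, so $q\le p<n$. Rank $p+1$ has always been free, so the $p$ requests that used those ranks had rank at most $p$. Together with $q$, this gives $p+1$ distinct ranks in $\{1,\dots,p\}$, a contradiction.

We may therefore assume that only the top $n$ runs are promoted. Revealing all their next blocks at once can only help, and the induction hypothesis applies. ∎

### A.3 A Local Limit Theorem

Throughout the remaining proofs, $N\to\infty$ and $\log N=o(D)$. We write $\|\cdot\|_p$ for $L^p$ norms. Two sequences of laws are *log-equivalent* if, for every $\theta>0$ and all large $N$,

$$
\mathsf P(A)\le N^\theta\mathsf Q(A)+N^{-1/\theta}\quad\text{and}\quad\mathsf Q(A)\le N^\theta\mathsf P(A)+N^{-1/\theta}
$$

for all Borel $A$. This relation is transitive. It is preserved by applying a common Markov kernel.

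In this subsection $\nabla$ is the Malliavin derivative and $\nabla^*$ is its adjoint (Nualart 2006). A sequence of twice differentiable Gaussian functionals $X$ is *regular* if

$$
\big\||\nabla X|\big\|_D\le C,\qquad\big\|\|\nabla^2X\|_{\rm op}\big\|_D\le CD^{-1/2}.
$$

We use the Gaussian Poincaré inequality

$$
\|X-\mathbb EX\|_p\le C\sqrt p\,\big\||\nabla X|\big\|_p\qquad(p\ge2).\tag{5}
$$

**Lemma A.1.** Fix $n\ge2$. If $X=(X_1,\dots,X_n)$ is centered, has identity covariance and has regular coordinates, then its law is log-equivalent to $\mathcal N(0,I_n)$.

*Proof.* **Step 1: integration by parts.** Let $u_a=\int_0^\infty e^{-s}P_s\nabla X_a\,ds$, where $P_s$ is the Ornstein–Uhlenbeck semigroup. Then $\nabla^*u_a=X_a$. By Mehler's formula, $u_a$ and $\nabla u_a$ satisfy the bounds assumed for $\nabla X_a$ and $\nabla^2X_a$.

The matrix $\Gamma_{ab}=\langle u_a,\nabla X_b\rangle$ has mean $I_n$, and $\||\nabla\Gamma|\|_{D/2}\le CD^{-1/2}$. Thus (5) gives

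$$
\|\Gamma-I_n\|_p\le C\sqrt{p/D},\qquad\|X\|_p\le C\sqrt p\qquad(2\le p\le D/2).
$$

Let $\chi=\chi(\Gamma)\in[0,1]$ be a smooth cutoff, equal to one when $\|\Gamma-I_n\|_{\rm op}\le1/4$ and to zero when $\|\Gamma-I_n\|_{\rm op}\ge1/2$. Then $\Pr(\chi<1)\le e^{-cD}$.

The field $w_b=\chi\sum_a(\Gamma^{-1})_{ba}u_a$ satisfies $\langle w_b,\nabla X_c\rangle=\chi\mathbf 1_{b=c}$. Hence, for test functions $\psi$,

$$
\mathbb E[\chi\,\partial_b\psi(X)]=\mathbb E[\psi(X)\nabla^*w_b]=\mathbb E[\psi(X)(\chi X_b+e_b)],\tag{6}
$$

where

$$
e_b=\chi\big((\Gamma^{-1}-I_n)X\big)_b-\sum_a\big\langle\nabla\big(\chi(\Gamma^{-1})_{ba}\big),u_a\big\rangle.
$$

By Hölder's inequality, $\|e\|_p\le Cp/\sqrt D$ for $2\le p\le D/4$. Choose $p$ with $\log N\ll p\ll\sqrt{D\log N}$. Markov's inequality then gives

$$
|e|\le\lambda\chi+e',\qquad\lambda=o(\sqrt{\log N}),\qquad \mathbb Ee'=N^{-\omega(1)},\tag{7}
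$$

with $\lambda$ deterministic and $e'\ge0$.

**Step 2: the density.** By (6), the measure $\mathbb E[\chi\mathbf 1_{X\in\cdot}]$ has a distributional gradient of bounded total variation. By the Sobolev inequality, it has a density $\mu$ bounded in $L^{n/(n-1)}$. Since $e=0$ wherever $\chi=0$, the gradient is absolutely continuous, so $\mu\in W^{1,1}$.

Let $\varphi$ be the standard normal density. Fix $M$, let $B$ be the centered ball of radius $R=\sqrt{M\log N}$, and put $H=\log(\mu/\varphi+1/N)$. On $B$ we have $1/\varphi\le CN^{M/2}$. So (6) and (7) bound the Euclidean gradient of $H$ by $\lambda+w$, where $w\ge0$ and $\int_Bw=N^{-\omega(1)}$.

Let $\bar H$ be the average of $H$ on $B$. The potential estimate for $W^{1,1}$ functions on a ball (Gilbarg and Trudinger 2001, Lemma 7.16) gives, almost everywhere,

$$
|H(x)-\bar H|\le C_n\int_B|x-y|^{1-n}\big(\lambda+w(y)\big)\,dy.
$$

The contribution of $w$ has integral at most $CR\int_Bw$ over $B$. Hence

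$$
|H-\bar H|\le C\lambda R+1=o(\log N)
$$

outside a set $E$ of Lebesgue measure $N^{-\omega(1)}$. By Hölder's inequality, $\int_E\mu=N^{-\omega(1)}$.

Both $\mu$ and $\varphi$ have mass at most $N^{-cM}$ outside $B$. In particular $\int_{B\setminus E}e^H\varphi\to1$, which forces $\bar H=o(\log N)$. Therefore $\mu/\varphi=N^{o(1)}$ uniformly on $B\setminus E$. Since $M$ is arbitrary and $\Pr(\chi<1)=N^{-\omega(1)}$, the lemma follows. ∎

### A.4 Trajectories on the Landscapes

Let $x(s)$ be the gradient flow obtained as $\eta\to0$, and put $U_D(s)=\mathbb Ef(x(s))-f(x(s))$.

**Lemma A.2.** For each $j$, the variables $\eta^{-j}(\Delta^jF)_t$ are regular, uniformly in large $T$ and in $0\le t\le T-j$. The derivatives $U_D^{(j)}(s)$ satisfy the first regularity bound, locally uniformly in $s$. Moreover,

$$
\|A_j-U_D^{(j)}(0)\|_2+\|F_T-U_D(\tau)\|_2=O(\eta).
$$

*Proof.* **(Sep).** Write each starting coordinate as an affine function of $\Phi(g_i)$, where $g_i$ is standard normal and $\Phi$ is its distribution function. The one-dimensional iterates stay in a compact set. Each variable in question has the form $D^{-1/2}\sum_i\psi(g_i)$, with $\psi'$ and $\psi''$ uniformly bounded. Its Hessian is diagonal, which gives regularity. The last claim is the error bound for Euler's method.

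**(GP).** By stationarity, take $x_0=0$, and write $\bar f=f/\sqrt D$. Directional derivatives of $f$ of any fixed order have bounded variance. They are Lipschitz in $L^2$ in the point and the directions, with constants independent of $D$. Dudley's inequality bounds their expected supremum on a ball of radius $R$ by $C\sqrt{D\log(e+R)}$. Gaussian concentration, with a union bound over the radii $\exp(2^i)$, shows that

$$
\Lambda=\max_{l\le j+4}\ \sup_x\frac{\|\nabla^l\bar f(x)\|_{\rm op}}{\sqrt{\log(e+|x|)}}
$$

satisfies $\Pr(\Lambda>C+u)\le e^{-cDu^2}$.

Gradient steps of total duration at most $\tau$ reach a radius $R$ with $R\le\tau\Lambda\sqrt{\log(e+R)}$. On that ball, the derivatives above are at most $C(1+\Lambda^{3/2})$.

We have $\eta^{-j}\Delta^j[\bar f(x_t)]=(\mathcal L_\eta^j\bar f)(x_t)$, where

$$
\mathcal L_\eta\psi(x)=-\int_0^1\big\langle\nabla\psi(x-a\eta\nabla\bar f(x)),\nabla\bar f(x)\big\rangle\,da.
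$$

The case $\eta=0$ gives time derivatives along the flow. These expressions only apply derivative tensors to vectors, so operator norms control them independently of $D$.

Consider perturbations of $\bar f$ with unit $C^{j+4}$ norm. By the chain rule and Grönwall's inequality, the first two variations of $(\mathcal L_\eta^j\bar f)(x_t)$ are at most $\exp(C(1+\Lambda^{3/2}))$. This quantity has bounded $L^D$ norm, by the tail bound on $\Lambda$.

A unit Cameron–Martin direction perturbs $\bar f$ by $O(D^{-1/2})$ in $C^{j+4}$. Multiplying the functional by $\sqrt D$ gives the two regularity bounds. For the discrete iteration the second Malliavin derivative has rank $O(DT)$, so it is Hilbert–Schmidt.

Finally, apply Euler's error bound to the flow together with its first variation. It shows that the Malliavin derivatives of the discrete and continuous quantities differ by $O(\eta)$ in $L^2$. Inequality (5) gives the last claim. ∎

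**Proof of Proposition 5.4.** We show that the covariance kernel of $U_D$ converges, with all derivatives, to the Gram kernel of a real analytic curve $U$ in a Hilbert space. We also show that the vectors $U^{(j)}(0)$ are linearly independent, and that $U(0)$ and $U(\tau)$ are linearly independent.

By Lemma A.2, this gives parts 1 and 2. It also gives part 3: by analyticity, a vector orthogonal to every $U^{(j)}(0)$ is orthogonal to $U(\tau)$.

**(Sep).** The kernel does not depend on $D$. Take for $U(s)\in L^2(I)$ the centered value of $-\phi$ along the one-dimensional flow. This curve is analytic, because the flow is jointly analytic in time and starting point.

Choose two adjacent critical points of $\phi$. Their values differ, and a complete orbit joins them. A linear relation among the $U^{(j)}(0)$ extends analytically from $I$ to all starting points. Along that orbit, $\frac d{ds}\phi(x(s))$ would then solve a nontrivial linear differential equation with constant coefficients. It tends to zero as $s\to\pm\infty$, so it would vanish identically, which is impossible.

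If $U(\tau)$ were a multiple of $U(0)$, then $\phi(x(\tau))=c\,\phi(x(0))+d$ for all starting points. The two critical points force $c=1$ and $d=0$. This contradicts strict descent.

**(GP).** Use the representation

$$
f(x)=e^{-x\cdot x/2}\sum_{p\ge0}\frac{\langle G_p,x^{\otimes p}\rangle}{\sqrt{p!}},
$$

with independent standard Gaussian tensors $G_p$. Their expected injective norms are at most $C(p+1)\sqrt D$. Hence, with probability $1-e^{-cD}$, the entire function $\bar f$ is bounded by a constant on a given complex ball. With the same probability, the flow stays in a fixed ball over a given time interval.

The derivative of $f(x(s))$ in a unit Cameron–Martin direction $\psi$ is

$$
\psi(x(s))+\nabla\bar f(x(s))\cdot y(s),\qquad \dot y=-\nabla^2\bar f(x)\,y-\nabla\psi(x),\quad y(0)=0.
$$

Such functions $\psi$ are uniformly bounded on complex balls. On the events above, Picard iteration extends $x$ and $y$ boundedly to a fixed complex neighborhood of the time interval. Cauchy's estimate bounds the $j$-th time derivative of the displayed expression by $C^{j+1}j!$. The complementary event contributes $o(1)$ in $L^2$, by Lemma A.2 and Hölder's inequality. Thus (5) gives

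$$
\limsup_{D\to\infty}\|U_D^{(j)}(s)\|_2\le C^{j+1}j!,
$$

locally uniformly in $s$. The kernels are therefore precompact in $C^\infty_{\rm loc}$, and every limit is the Gram kernel of an analytic curve.

By Wick's formula, the covariances of the $U_D^{(j)}(0)$ are Laurent polynomials in $\sqrt D$. They are bounded, so they converge. Hence the analytic limit is unique.

The variables $U_D(0)$ and $U_D'(0)$ are independent, with variances $1$ and $2$. For $j\ge2$, the only term of $U_D^{(j)}(0)$ that involves $G_j$ is

$$
\pm2\,\nabla^jf(0)\big[(\nabla\bar f(0))^{\otimes j}\big].
$$

Its conditional variance given $G_0,\dots,G_{j-1}$ is $4\,j!\,|\nabla\bar f(0)|^{2j}$, whose mean tends to $4\,j!$. The earlier derivatives are functions of $G_0,\dots,G_{j-1}$. So the $U^{(j)}(0)$ are linearly independent.

The Gram determinant of $U(0)$ and $U(\tau)$ is analytic in $\tau$ and equals $2\tau^2+O(\tau^3)$. Its zeros form the excluded discrete set. ∎

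**Lemma A.3.** In (GP), the $N$ runs can be coupled with independent runs so that, with probability tending to one, all readings coincide and all final qualities differ by $o(1)$.

*Proof.* Except with probability $N^2e^{-cD}$, the starting points are at mutual distance at least $c\sqrt D$. Condition on them. Write $f(x)=\int\psi(x-w)\,W(dw)$, where $W$ is white noise and $\psi^2$ is the density of $\mathcal N(0,I_D/4)$.

Define $f^{(i)}$ by using $W$ on the Voronoi cell of the $i$-th starting point and a fresh white noise elsewhere. The $f^{(i)}$ are independent copies of $f$.

Fix a radius $R$. For $x$ within distance $R$ of the $i$-th starting point, a union bound over bisecting hyperplanes shows that $\mathcal N(x,I_D/4)$ has mass at most $Ne^{-cD}$ outside the cell. So, for some $c_1>0$, the difference $f-f^{(i)}$ and its first partial derivatives have variance at most $e^{-4c_1D}$ on this ball.

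Take a net of mesh $e^{-c_1D}$, which has $e^{O(D^2)}$ points. Gaussian tail bounds on the net, with the derivative bounds of Lemma A.2, show that the difference and its gradient are uniformly $e^{-\Omega(D)}$ on the ball. This holds for all $i$ with probability tending to one.

For large fixed $R$, all runs stay in their balls with probability $1-Ne^{-cD}$. By Grönwall's inequality, their objective values under $f$ and $f^{(i)}$ differ by $e^{-\Omega(D)}$. There are $NT=e^{o(D)}$ readings, each with noise level $e^{-o(D)}$. A maximal coupling of the noise therefore makes all readings coincide with probability tending to one. ∎

### A.5 Proofs of Theorem 5.5 and Corollary 5.6

**Proof of Theorem 5.5.** By Lemma A.3, we may assume that the runs are independent. Fix a small $\epsilon>0$, put $S=\lfloor T^{1-\epsilon}\rfloor$, and choose $J$ with $\epsilon J\ge\beta+2$. Then $s_J>1-\epsilon$.

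Replace $Z$ by $(Z+\epsilon\xi)/\sqrt{1+\epsilon^2}$, where $\xi$ is an independent, unobserved standard normal variable. By (5), this changes every gain by $O(\epsilon\sqrt{\log N})$ with probability tending to one. It changes $\rho$ and the $v_j$ by $O(\epsilon^2)$. We keep the same symbols and let $\epsilon\to0$ at the end.

**Step 1: Gaussian comparison.** The vector $(A_0,\dots,A_J,Z)$ is regular and now has a nonsingular limiting covariance. By Lemma A.1, its law is log-equivalent to the Gaussian law with the same covariance. Newton's formula gives

$$
Y_t=\sum_{j\le J}\binom tj\eta^jA_j+r_t+T^{-\beta}\zeta_t.\tag{8}
$$

The remainder $r_t$ is a combination of differences of order $J+1$, with total weight $\binom t{J+1}$. So Lemma A.2 and (5) give $\|r_t\|_p\le C\sqrt p\,(t/T)^{J+1}$. Taking $p=\log N$, we obtain $\sum_{t<S}T^{2\beta}r_t^2\le1$, except with probability $N^{-\omega(1)}$.

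For a shift of a standard Gaussian vector by norm at most one, the likelihood ratio exceeds $N^\theta$ with probability $N^{-\omega(1)}$ under either law. The same holds for its reciprocal. Deleting the $r_t$ therefore gives a log-equivalent law.

Let $\mathsf Q$ be the law defined by (8) with $r_t=0$ and Gaussian $(A_0,\dots,A_J,Z)$. Assumption 3.1 holds with $\kappa=2\epsilon\log N$. By Theorem 5.1, it remains to evaluate (1) under $\mathsf Q$, at a cost of $O(\epsilon\sqrt{\log N})$.

**Step 2: unrestricted policies.** Let $t=T^{s+o(1)}$, with $s_j<s<s_{j+1}$ and $s<1-\epsilon$. Polynomial least squares on the first $t$ readings estimates $A_i$ with error variance

$$
O\big(T^{-2\beta}\,t^{-1}(T/t)^{2i}\big).
$$

This tends to zero for $i\le j$, so $\liminf R_t^2\ge v_j$.

Conversely, let $z$ be the residual of $Z$ after regression on $A_0,\dots,A_j$. A unit vector $w=\sum_{u\le t}c_uY_u$ has $\sum c_u^2\le T^{2\beta}$. Thus

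$$
|\langle z,w\rangle|\le CT^\beta\sqrt t\,(t/T)^{j+1}\to0,
$$

and $R_t^2\to v_j$.

It follows that, for every $\lambda\ge0$,

$$
\max_{t\le S}\Big(\frac{\log t}{\log T}-\lambda R^2_{t-1}\Big)\ \longrightarrow\ \max_{j\ge0}\big(\min(s_j,1-\epsilon)-\lambda v_{j-1}\big).
$$

So the majorants $\ell/\log T$ of Proposition 5.2 converge on $(0,1]$ to the least concave majorant of the points $(v_{j-1},\min(s_j,1-\epsilon))$ and $(1,\gamma)$. By concavity, their derivatives converge almost everywhere. The square roots of the derivatives are bounded in $L^2$, so their integrals converge. The same argument applies as $\epsilon\to0$, and the limit of $V_{\rm all}/\sqrt{2\log T}$ is $\Psi_{\rm all}(\gamma)$.

**Step 3: monotone policies.** Let $\pi$ be the orthogonal projection onto $\operatorname{span}(A_0,\dots,A_J,Z)$, which removes the reading noise. For $w=\sum_{t<S}c_tY_t$ with $c_t\ge0$,

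$$
\pi w=\Big(\sum_tc_t\Big)\big(A_0+O(T^{-\epsilon})\big).
$$

If $h$ is feasible in (1), apply this to $w=\Pi^{\rm mon}_{S-1}h$. Then $h'=\pi h/\sqrt{2\log T}$ satisfies, up to $o(1)$,

$$
\|h'\|^2\le\gamma,\qquad\operatorname{dist}(h',\mathbb R_+A_0)^2\le\gamma-1+\epsilon.\tag{9}
$$

Conversely, let $h'$ in that span satisfy (9). The average of the first $\lfloor\log T\rfloor$ readings is within $o(1)$ of $A_0$. For earlier steps, $\log(N/t)\sim\log N$. So $(1-o(1))\sqrt{2\log T}\,h'$ is feasible in (1).

We now maximize $\langle h',Z\rangle$ under (9). If $\rho\le0$, the maximum is $\sqrt{\gamma-1+\epsilon}$. If $\rho>0$, it is the maximum of $\rho x+\sqrt{1-\rho^2}\,y$ subject to $x^2+y^2\le\gamma$ and $y^2\le\gamma-1+\epsilon$. In both cases the limit as $\epsilon\to0$ is $\Psi_{\rm mon}(\gamma)$. ∎

**Proof of Corollary 5.6.** Part 1 follows from $\Psi_{\rm mon}\le\Psi_{\rm all}\le\sqrt\gamma$.

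For part 2, only finitely many $j$ have $v_{j-1}<1/\gamma$. Choose $0<d<1-\gamma\rho_+^2$ with $s_j\le1-d$ for those $j$. Let $\tilde\ell$ be the least concave majorant of $(0,0)$, $(\rho_+^2,1-d)$ and $(1,\gamma)$. Since $v_{j-1}\ge\rho^2$ for $j\ge1$ and $\tilde\ell(x)\ge\gamma x$, we have $\tilde\ell\ge\ell_\gamma$, with equality at $1$. The integral form of (4) gives

$$
\Psi_{\rm all}(\gamma)\ge\int_0^1\sqrt{\tilde\ell'}=\rho_+\sqrt{1-d}+\sqrt{(1-\rho_+^2)(\gamma-1+d)}.
$$

At $d=0$ the right side equals $\Psi_{\rm mon}(\gamma)$. Its derivative there is positive, because $\gamma\rho_+^2<1$. Taking $d$ small gives a strict gap, and continuity of $\Psi_{\rm mon}$ gives $\gamma'$.

For part 3, $s_j>0$ implies $j-1\ge\lfloor\beta\rfloor$, and hence $s_j<1\le\gamma v_{j-1}$. Thus $\ell_\gamma(x)=\gamma x$ and $\Psi_{\rm all}(\gamma)=\sqrt\gamma$. Solving $\Psi_{\rm mon}(\gamma')=\sqrt\gamma$ gives the stated exponent. ∎

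### A.6 Scope of the Theoretical Analysis

Theorem 5.1 applies to any optimizer whose runs satisfy Assumption 3.1. The analysis has the following limits.

(i) Policies see objective values only. They may start, pause and resume runs, but they may not modify the optimizer or copy its state.

(ii) The optimal scores use the covariance of a run. The upper bounds also hold for policies that must learn it.

(iii) Assumption 3.1 is derived for small-step gradient descent on analytic landscapes. We do not establish it for TuRBO, evolutionary algorithms or Matérn sample paths.

(iv) Gains are measured from the mean final value of one run. They describe the benefit of allocation, which is of lower order than the $\sqrt D$ progress common to all runs.
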